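# Convergence of the Secant method in Hilbert spaces within a stretched-exponential margin of the solvability threshold, for nearly equal Lipschitz constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Secant method on a Hilbert space under a Lipschitz condition with constant $\ell$ and a center-Lipschitz condition with constant $\ell_0$, both valid on a prescribed ball. The center condition guarantees a solution when a parameter $h$ is at most $1$. If $\ell=(1+\tau)\ell_0$, the usual majorizing sequence converges only when $1-h$ is at least of order $\tau$. For small $\tau$ and every consistent approximation of the derivative, we prove that $1-h\ge\exp(-c_*\tau^{-1/3})$ suffices, with an absolute constant $c_*>0$. An example in the real plane shows that a margin $\exp(-C_*\tau^{-1}\log\tau^{-1})$ does not suffice. For complex Hilbert spaces and the integral divided difference, we show that $h\le1$ is the exact criterion for every $\ell$, with attained error bounds.

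*2010 Mathematics Subject Classification.* 65J15, 65H10, 47J25.

*Key words and phrases.* Secant method, semilocal convergence, center-Lipschitz condition, majorizing sequence, Newton path, Schwarz–Pick inequality.

## 1. Introduction

Let $\mathcal X$ be a Hilbert space, $\mathcal Y$ a Banach space and $\mathcal D\subseteq\mathcal X$ a convex set. Given $F:\mathcal D\to\mathcal Y$, we want to approximate a solution $x^\star$ of

$$F(x)=0.\tag{1.1}$$

The Secant method (**SM**) is

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n)\quad(n\ge0),\tag{1.2}$$

where $\delta F(x,y)\in\mathcal L(\mathcal X,\mathcal Y)$ approximates the Fréchet derivative. With $\mathcal A=\delta F(x_{-1},x_0)$, the standard hypotheses are

$$\|x_0-x_{-1}\|\le c,\qquad\|\mathcal A^{-1}F(x_0)\|\le\eta,\tag{1.3}$$

$$\|\mathcal A^{-1}(\delta F(x,y)-F'(z))\|\le\ell(\|x-z\|+\|y-z\|),\tag{1.4}$$

$$\|\mathcal A^{-1}(\delta F(x,y)-F'(x_0))\|\le\ell_0(\|x-x_0\|+\|y-x_0\|),\tag{1.5}$$

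where $\ell_0\le\ell$. The classical convergence condition (Schmidt [13], Potra [12]) is

$$\ell c+2\sqrt{\ell\eta}\le1.\tag{1.6}$$

Argyros [1] used both constants. Argyros, Cho and Khattri [2, Theorem 2.6] proved convergence, in Banach spaces, under conditions that make a majorizing sequence increase to a finite limit. After a shift by $c$, their sequence is

$$\bar t_{-1}=-c,\quad\bar t_0=0,\quad\bar t_1=\eta,\quad\bar t_{n+2}=\bar t_{n+1}+\frac{\ell(\bar t_{n+1}-\bar t_{n-1})(\bar t_{n+1}-\bar t_n)}{1-\ell_0(c+\bar t_n+\bar t_{n+1})}.\tag{1.7}$$

Later papers tighten such sequences [3, 5] or compute the constants on a restricted region [4].

No criterion in these constants can go beyond

$$\ell_0c<1,\qquad h:=\frac{4\ell_0\eta}{(1-\ell_0c)^2}\le1,\tag{1.8}$$

which is (1.6) with $\ell_0$ in place of $\ell$. This condition gives a solution by Kantorovich's classical argument [10], whereas for $h>1$ there may be none. If $\ell=(1+\tau)\ell_0$, every criterion that makes (1.7) increase and converge forces $1-h\ge\tau h^2/4$ (Remark 2.7). We know of no published criterion for the (**SM**) whose margin $1-h$ is $o(\tau)$. Criteria free of $\ell$ are known for Newton's method, but they stop well short of the threshold [9].

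Assume that $\mathcal D$ contains the closed ball $\overline U(x_0,R)$, where $R=(1-\ell_0c)/(2\ell_0)$. We prove the following.

- For small $\tau$ and arbitrary $\delta F$ satisfying (1.3)–(1.5), the margin $\exp(-c_*\tau^{-1/3})$ suffices (Theorem 2.5). It is asymptotically smaller than every power of $\tau$.
- The margin cannot be removed, and the exponent $1/3$ cannot be raised above $1$ (Example 3.2).
- For complex spaces and the integral divided difference, (1.8) suffices without (1.4) (Theorem 2.6).

We borrow several ideas. The first proof uses the discriminant of the majorant polynomial [10, 12] and the Newton path [8]. The second uses the de Branges–Rovnyak kernel [6]. It also measures steps by local quadratic forms, as in the theory of self-concordance [11].

## 2. Semilocal convergence analysis of the (SM)

We write $|\cdot|$ for the norm of $\mathcal X$, $\mathbb B$ for its open unit ball, and $\hat z=z/|z|$. The first two lemmas are needed for Theorem 2.6.

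Let $\ell_0,\eta>0$ and $c\ge0$ satisfy (1.8). Let $\{t_n\}$ be the sequence (1.7) with $\ell$ replaced by $\ell_0$. It is the Secant iteration for

$$\varphi(t)=\ell_0t^2-(1-\ell_0c)t+\eta .$$

Put

$$r_n=\frac{t_n}R,\quad\sigma_n=1-r_n,\quad\Delta_n=r_n-r_{n-1},\quad b_n=\frac{\sigma_{n-1}+\sigma_n}2,\quad\pi_n=\frac{\Delta_{n+1}}{\Delta_n+\Delta_{n+1}}.$$

**Lemma 2.1.** *The sequence $\{t_n\}$ increases to $t^\star=R(1-\sqrt{1-h})$. Moreover:*

*(a) $0<\Delta_{n+1}\le\sigma_n/2$ and $2b_{n+1}\Delta_{n+2}=(\Delta_n+\Delta_{n+1})\Delta_{n+1}$ for $n\ge0$;*

*(b) $\pi_n\le4/9$ for $n\ge2$, and $\pi_1+\pi_2\le5/4$;*

*(c) if $n\ge1$ and $\pi_n\le4/9$, then $\gamma=\sigma_{n+1}/b_{n+1}-\pi_n$ satisfies $\pi_{n+1}/(1+\pi_{n+1})\le\gamma<1$.*

*Proof.* Let $\omega=\sqrt{1-h}$. The iteration reads $\sigma_{n+1}-\omega=(\sigma_n-\omega)(\sigma_{n-1}-\omega)/(2b_n)$, so $\sigma_n>\omega$. With $g_n=\sqrt{\sigma_n^2-\omega^2}\le\sigma_n$, it gives

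$$\Delta_{n+1}=\frac{g_n^2}{2b_n},\qquad\Delta_n+\Delta_{n+1}=\frac{g_{n-1}^2}{2b_n},\qquad g_{n+1}^2=(\Delta_n+\Delta_{n+1})\Delta_{n+1}.\tag{2.1}$$

This proves (a) and $\sigma_n\downarrow\omega$. It also shows that

$$\sqrt{\pi_n}=\frac{g_n}{g_{n-1}},\qquad\sqrt{\pi_{n+1}}=\frac{g_{n-1}}{\sigma_{n-1}+\sigma_n}\le\frac23\quad(n\ge1).$$

Hence $\pi_1+\pi_2\le\sigma_1^2+(1+\sigma_1)^{-2}\le5/4$, by convexity in $\sigma_1\in[1/2,1]$. This proves (b).

For (c), let $k=\sqrt{\pi_n}\le2/3$. Then $\pi_{n+1}\le(1+k)^{-2}$ and $\Delta_{n+1}/\sigma_n\le g_n/(g_{n-1}+g_n)=k/(1+k)$. Thus $\sigma_{n+1}/b_{n+1}\ge2/(2+k)$, and

$$\gamma-\frac{\pi_{n+1}}{1+\pi_{n+1}}\ge\frac2{2+k}-\frac49-\frac1{2+2k}\ge0,$$

because $8k^2\le2+3k$. Finally, $\gamma<1$ since $\sigma_{n+1}<b_{n+1}$. ∎

**Lemma 2.2.** *Let $\mathcal X$ be complex, and let $E:\mathbb B\to\mathcal L(\mathcal X,\mathcal X)$ be holomorphic with $\|E(z)\|\le|z|$. For $|z|\le r<1$ and $u\in\mathcal X$, define functions of $(z,r;u)$ by*

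$$S=r|u|^2-|\langle E(z)u,u\rangle|,\qquad P=|u|^2+\frac{2rS}{1-r^2},\qquad Q=|u|^2+\frac S{1-r}.$$

*Then $|u|^2\le P\le Q$ and $\operatorname{Re}\langle(I-E(z))u,u\rangle\ge(1-r)Q$. Moreover, for $|w|\le1$:*

*(a) $|\langle(E(z')-E(z))u,v\rangle|\le|z'-z|\sqrt{P(z,r;u)P(z',r';v)}$;*

*(b) $Q(z+tw,r+t;u)$ is non-decreasing for $0\le t<1-r$;*

*(c) if $r>0$, then $S(z+tw,r+t;u)/t^3$ is non-increasing for $0<t\le(1-r)/2$.*

*Proof.* The first assertions follow from $S\ge0$ and $(1-r)Q=|u|^2-|\langle E(z)u,u\rangle|$.

(a) A holomorphic contraction-valued function $T$ on the unit disc satisfies

$$|\langle(T(\zeta')-T(\zeta))u,v\rangle|^2\le|\zeta'-\zeta|^2\,\frac{|u|^2-|T(\zeta)u|^2}{1-|\zeta|^2}\,\frac{|v|^2-|T(\zeta')^*v|^2}{1-|\zeta'|^2}.\tag{2.2}$$

This is the Cauchy–Schwarz inequality for the positive two-component de Branges–Rovnyak kernel [6, Section 4].

The complex line through $z,z'$ meets $\mathbb B$ in a disc of radius $\rho\le1$. In the normalized coordinate of that disc, $1-|z|^2=\rho^2(1-|\zeta|^2)$ and $|z'-z|=\rho|\zeta'-\zeta|$. Hence (2.2) holds with $E,z,z'$ in place of $T,\zeta,\zeta'$. Both $|E(z)u|^2$ and $|E(z)^*u|^2$ are at least

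$$2r|\langle E(z)u,u\rangle|-r^2|u|^2=r^2|u|^2-2rS,$$

and (a) follows.

(b) Let $Q,Q'$ be the values at $t<t'$. By (a),

$$(1-r-t)Q-(1-r-t')Q'\le(t'-t)\sqrt{QQ'}.$$

If $Q>Q'$, the left side exceeds $(t'-t)Q$, which is impossible.

(c) Let $|u|=1$ and $k=\langle w,z\rangle/r$. Put $\mu=\sqrt{1-(\operatorname{Im}k)^2}+i\operatorname{Im}k$. Then $|\mu|=1$ and $\mu-k\ge0$, so for $\operatorname{Re}\zeta>0$,

$$|z+\zeta w|^2\le r^2+2r\operatorname{Re}(k\zeta)+|\zeta|^2\le|r+\mu\zeta|^2.$$

Thus $\psi(\zeta)=\langle E(z+\zeta w)u,u\rangle/(r+\mu\zeta)$ is holomorphic and bounded by $1$ on the open disc with diameter $(0,1-r)$.

Let $0<t<t'\le(1-r)/2$, and choose $\theta$ with $e^{i\theta}\psi(t)\ge0$. Harnack's inequality for $1-\operatorname{Re}(e^{i\theta}\psi)$ gives

$$1-|\psi(t')|\le\frac{t'(1-r-t)}{t(1-r-t')}(1-|\psi(t)|)\le\Big(\frac{t'}t\Big)^2(1-|\psi(t)|).$$

Now write

$$S=(r+t-|r+\mu t|)+|r+\mu t|(1-|\psi(t)|).$$

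The first term is non-negative, concave and zero at $t=0$. Also $|r+\mu t|/t$ is non-increasing, because $\operatorname{Re}\mu\ge0$. This proves (c). ∎

The following class is that of [2, Definition 2.5], with $\mathcal X$ a Hilbert space, with the radius $R$, and with (1.8) as the restriction on the constants.

**Definition 2.3.** Let $0<\ell_0\le\ell\le\infty$, $\eta>0$ and $c\ge0$ satisfy (1.8). We write $(F,x_{-1},x_0)\in\mathcal C(\ell_0,\ell,\eta,c)$ if:

- $(\mathcal A_1)$ $F$ is Fréchet-differentiable on the interior $\mathcal D^0$ of $\mathcal D$, and $x_{-1},x_0\in\mathcal D^0$;
- $(\mathcal A_2)$ $\delta F$ is defined on $\mathcal D^0\times\mathcal D^0$, $\delta F(x,x)=F'(x)$, and $\mathcal A$ has a bounded inverse;
- $(\mathcal A_3)$ (1.3)–(1.5) hold for $x,y,z\in\mathcal D^0$, with (1.4) omitted when $\ell=\infty$;
- $(\mathcal A_4)$ $\overline U(x_0,R)\subseteq\mathcal D$, and $F$ is continuous on this ball.

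For such a triplet, $\|I-\mathcal A^{-1}F'(x_0)\|\le\ell_0c$. Hence $\|F'(x_0)^{-1}\mathcal A\|\le(1-\ell_0c)^{-1}$. We normalize by

$$G(z)=\frac1RF'(x_0)^{-1}F(x_0+Rz),\qquad B(z,z')=F'(x_0)^{-1}\delta F(x_0+Rz,x_0+Rz'),$$

and set

$$z_n=\frac{x_n-x_0}R,\quad s_n=z_n-z_{n-1},\quad d_n=|s_n|,\quad f_n=-G(z_n),\quad B_n=B(z_{n-1},z_n),\quad L=\frac\ell{\ell_0}.$$

The (**SM**) becomes $B_ns_{n+1}=f_n$, with $z_0=0$.

**Lemma 2.4.** *For $z,z',\zeta\in\mathbb B$,*

$$\|I-B(z,z')\|\le\frac{|z|+|z'|}2,\qquad\|B(z,z')-G'(\zeta)\|\le\frac L2(|z-\zeta|+|z'-\zeta|),\tag{2.3}$$

*the second inequality being asserted for finite $\ell$. Also*

$$|G(0)|\le\frac h2,\qquad d_1\le r_1=\frac{h(1-\ell_0c)}2,\qquad|f_1|\le\frac{\ell_0c}{1-\ell_0c}d_1+\frac{d_1^2}2.\tag{2.4}$$

*On $\overline{\mathbb B}$, the map $G$ is injective and*

$$2|G(z)-G(z')|\ge(2-|z|-|z'|)|z-z'|.\tag{2.5}$$

*Proof.* The estimates (2.3) and (2.4) follow from (1.3)–(1.5), together with $f_1=\int_0^1(B_0-G'(tz_1))z_1\,dt$ and $\|B_0-I\|\le\ell_0c/(1-\ell_0c)$. Next,

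$$|G(z)-G(z')-(z-z')|\le|z-z'|\int_0^1|tz+(1-t)z'|\,dt.$$

The integral is at most $(|z|+|z'|)/2$, and it is less than $1$ when $z\ne z'$. ∎

The main result is the following.

**Theorem 2.5.** *There are absolute constants $\tau_0,c_*>0$ with the following property. Let $\mathcal X$ be a real or complex Hilbert space, let $(F,x_{-1},x_0)\in\mathcal C(\ell_0,\ell,\eta,c)$, and suppose that for some $0<\tau\le\tau_0$,*

$$\ell\le(1+\tau)\ell_0,\qquad h\le1-\exp(-c_*\tau^{-1/3}).\tag{2.6}$$

*Then the iterates $x_n$ $(n\ge0)$ of the (**SM**) are well defined, remain in $U(x_0,R)$, and converge to a solution $x^\star\in\overline U(x_0,t^\star)$. This solution is unique in $\overline U(x_0,R)$. For $n\ge1$,*

$$|x_{n+1}-x^\star|\le\frac{\ell(|x_n-x_{n-1}|+|x_n-x^\star|)\,|x_n-x^\star|}{1-\ell_0(c+|x_{n-1}-x_0|+|x_n-x_0|)},\tag{2.7}$$

*and the R-order is at least $(1+\sqrt5)/2$.*

*Proof.* We may regard $\mathcal X$ as real, take $L=1+\tau$, and assume $F(x_0)\ne0$. The constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, and $\tau_0$ is chosen last.

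Put $a_n=1-|z_n|$. While the iterates lie in $\mathbb B$, (2.3) gives, for $n\ge1$,

$$\langle B_nx,x\rangle\ge\frac{a_{n-1}+a_n}2|x|^2,\qquad|f_{n+1}|\le\frac L2(d_n+d_{n+1})d_{n+1}.\tag{2.8}$$

We shall measure by how much the classical condition fails at step $n$. This excess is controlled by the angle between the iterates and the Newton path, and that angle grows very slowly.

*Step 1. The Newton path.* Let $v=-2G(0)$, so $|v|\le h$. Solve

$$y'(p)=-pG'(y(p))^{-1}v,\qquad y(1)=0,$$

for decreasing $p$. Then $G(y(p))=-p^2v/2$ and $|y'|\le p/(1-|y|)$. Thus $(1-|y(p)|)^2-p^2$ is non-increasing in $p$ and vanishes at $p=1$. Consequently $|y(p)|\le1-p$ and $|y'|\le1$, and $y$ extends to $[0,1]$.

The point $z^\star=y(0)$ is a zero of $G$, and it is unique in $\overline{\mathbb B}$ by Lemma 2.4. With $\rho_*=1-|z^\star|$ and $e=z^\star/|z^\star|$, we have

$$p\le1-|y(p)|\le\sqrt{p^2+\rho_*^2},\qquad p\le1-\langle y(p),e\rangle\le p+\rho_*.\tag{2.9}$$

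Integration along $[0,z]$ gives $\langle-G(z),\hat z\rangle\le\frac12\langle v,\hat z\rangle-|z|+\frac12|z|^2$. At $z^\star$ this says $\langle v,e\rangle\ge1-\rho_*^2$. Therefore

$$2\langle f_n,\hat z_n\rangle\le a_n^2,\qquad\rho_*^2\ge1-h,\qquad|v-e|^2\le2\rho_*^2.\tag{2.10}$$

In particular $|x^\star-x_0|\le t^\star$.

*Step 2. The excess.* For $n\ge1$ put

$$m_n=a_{n-1}-Ld_n,\qquad\gamma_n=a_n-m_n\ge\tau d_n,\qquad\Theta_n=2L|f_n|-m_n^2.$$

By (2.4), $m_1\ge0.49$ and $\Theta_1\le L(1-d_1)^2-(1-Ld_1)^2\le\tau$.

Let $\theta_0>0$ be small. Suppose that $0<m\le m_n$ and $2L|f_n|\le(1+\theta_0)m^2$. Then $B_n$ is invertible, and

$$(2m+Ld_n)d_{n+1}\le(a_{n-1}+a_n)d_{n+1}\le2|f_n|.$$

So $m'=m-Ld_{n+1}$ satisfies $(1-\theta_0)m/2\le m'\le m_{n+1}$, and $z_{n+1}\in\mathbb B$. By (2.8),

$$2L|f_{n+1}|-m'^2\le L(2m+Ld_n)d_{n+1}-m^2\le2L|f_n|-m^2.\tag{2.11}$$

Let $N\le\infty$ be the first index with $\Theta_N\notin(0,\theta_0m_N^2]$. Taking $m=m_n$ shows that the iterates are defined and $m_n>0$ up to this index.

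If $N<\infty$ and $\Theta_N\le0$, we apply (2.11) repeatedly, starting from $m=m_N$ and replacing $m$ by $m'$ each time. This gives $\sum d_n<\infty$ and $f_n\to0$, so $z_n\to z^\star$.

Otherwise $\Theta_n,\Theta_{n+1}>0$ for all $1\le n<N$. Take $m=m_n$ in (2.11), and use $m_{n+1}=m'+\gamma_n$ and (2.8). This yields

$$\Theta_{n+1}+\gamma_nm_{n+1}\le L(2m_n+Ld_n)d_{n+1}-m_n^2\le2L\langle f_n,\hat s_{n+1}\rangle-m_n^2,\tag{2.12}$$

and hence

$$\Theta_n-\Theta_{n+1}\ge\gamma_nm_{n+1}+L|f_n|\,|\hat f_n-\hat s_{n+1}|^2.\tag{2.13}$$

Let $\xi_n=Ld_n/m_n$, so that $0\le\xi_1\le1.1$. The middle term of (2.12) lies in $(0,\theta_0m_n^2]$. Therefore $\gamma_n\le3\theta_0m_n$ and

$$\frac{m_{n+1}}{m_n}=1-\frac1{2+\xi_n}+O(\theta_0),\qquad\xi_{n+1}=\frac1{1+\xi_n}+O(\theta_0).$$

Fix $\theta_0$ so small that, by induction, $0.4\le\xi_{n+1}\le1.1$ and

$$0.49\le\frac{m_{n+1}}{m_n}\le0.69,\quad m_n\le a_n\le1.01m_n,\quad d_{n+1}\asymp m_n,\quad|f_n|\asymp m_n^2\tag{2.14}$$

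for $1\le n<N$. If $N=\infty$, convergence follows again.

It remains to exclude the case $N<\infty$, $\Theta_N>\theta_0m_N^2$. Assume that it occurs, and put $\rho=m_N$. By (2.13), $\Theta_N\le\tau$. By (2.5) and (2.14), $|z_n-z^\star|\lesssim m_n$ for $1\le n<N$. Together with (2.10), these facts give

$$\sqrt{1-h}\le\rho_*\lesssim\rho\lesssim\sqrt\tau,\qquad N\asymp\log(1/\rho).\tag{2.15}$$

Thus $N\to\infty$ and $N^2\sqrt\rho\to0$, uniformly, as $\tau\to0$. By (2.6),

$$N\tau^{1/3}\lesssim c_*+\tau^{1/3}.\tag{2.16}$$

*Step 3. The excess decays geometrically.* Let $2\le n\le N-2$. Then $|z_n|\ge0.3$, and

$$|z_n|d_{n+1}|\hat s_{n+1}-\hat z_n|^2=(|z_n|+d_{n+1})^2-|z_{n+1}|^2\le2\gamma_{n+1}.\tag{2.17}$$

By (2.10) and $\gamma_n\ge\tau d_n$,

$$2L\langle f_n,\hat z_n\rangle-m_n^2\le La_n^2-m_n^2\lesssim m_n\gamma_n.$$

Also

$$2\langle\hat f_n,\hat s_{n+1}-\hat z_n\rangle\le\tfrac1{10}|\hat f_n-\hat s_{n+1}|^2+11|\hat s_{n+1}-\hat z_n|^2.$$

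Insert these two estimates in (2.12), and use (2.13) and (2.17). We obtain

$$\Theta_{n+1}\le\tfrac1{10}\Theta_n+Cm_n(\gamma_n+\gamma_{n+1}).\tag{2.18}$$

By (2.13), this implies $\Theta_{n+2}\le\frac1{10}\Theta_n+C(\Theta_n-\Theta_{n+2})$. So there is an absolute $\lambda<1$ such that

$$\Theta_j\lesssim\lambda^{j-n}\Theta_n\quad(1\le n\le j\le N).\tag{2.19}$$

Fix $0<\vartheta\le1/2$ with $5^\vartheta\lambda<1$.

By (2.13) and (2.17),

$$|\hat z_{n+1}-\hat z_n|\lesssim d_{n+1}|\hat s_{n+1}-\hat z_n|\lesssim\sqrt{\Theta_{n+1}}.$$

Since $|\hat z_{N-1}-e|\lesssim\rho$, summation with (2.19) gives $|\hat z_n-e|\lesssim\sqrt\tau$ for $2\le n<N$. For these $n$, write

$$z_n=(1-p_n)e+Y_n,\qquad Y_n\perp e,\qquad\alpha_n=|Y_n|/p_n.$$

Then $|Y_n|\lesssim\min(\sqrt\tau,m_n)$ and

$$0\le p_n-a_n\lesssim|Y_n|^2.\tag{2.20}$$

Hence $p_n\asymp m_n$, consecutive ratios $p_{n+1}/p_n$ lie in $[0.4,0.8]$, and $\alpha_2,\alpha_3\lesssim\sqrt\tau$.

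*Step 4. The angles $\alpha_n$ grow slowly.* Put $\kappa(p)=(\rho/p)^{1-\vartheta}+\sqrt\rho$. For $0<q\le1/2$, let $u(q)=(y(q)-y(2q))/q$. By (2.9),

$$1\ge|u(q)|\ge\langle u(q),\hat y(q)\rangle\ge1-\frac{\rho_*^2}{2q^2},\qquad|\hat y(q)-e|\lesssim\sqrt\rho.$$

It follows that $|u(q)-e|\lesssim\min(1,\rho/q)+\sqrt\rho\le\kappa(q)$. Summing the identity $z^\star-y(p)=\sum_{j\ge1}2^{-j}p\,u(2^{-j}p)$, we get

$$|y(p)-(1-p)e|\lesssim p\,\kappa(p)\quad(\rho\le p\le1).\tag{2.21}$$

Let $3\le n\le N-k_0$, and abbreviate

$$p=p_n,\quad\kappa=\kappa(p),\quad\varepsilon=(\rho/p)^\vartheta,\quad b=\frac{p_{n-1}+p_n}2,\quad b'=\frac{a_{n-1}+a_n}2.$$

Here $k_0\ge2$ is a constant so large that $\varepsilon\le1/8$, $\kappa\le1$ and $\rho_*\le p/2$. Suppose that

$$\max(\alpha_{n-1},\alpha_n,\tau^{1/3})\le\alpha\le1.$$

Let $\beta$ denote any quantity of the form $\alpha(1+C(\varepsilon+p+\alpha))+C\kappa$, where $C$ may increase from line to line. We claim that

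$$\alpha_{n+1}\le\beta.\tag{2.22}$$

Take $q=\varepsilon p$ and $u=u(q)$. Since $\rho/q\le\kappa$, we have $|u|^2\ge1-C\kappa^2$ and $|u-e|+|u-v|\lesssim\kappa$. Let $M_0$ be the mean of $G'$ on the segment $[y(q),y(2q)]$. Then $M_0u=\frac32qv$.

Parametrize this segment affinely as $\zeta_t$, $q\le t\le2q$. By (2.9), $t\le1-\langle\zeta_t,e\rangle\le t+\rho_*$. By (2.21), the component of $\zeta_t$ orthogonal to $e$ is $O(p\kappa)$. So, for $j=n-1,n$,

$$|\zeta_t-z_j|\le\sqrt{(p_j-t)^2+p_j^2(\alpha+C\kappa)^2}\le p_j-t+\frac{p_j}2(1+4\varepsilon)(\alpha+C\kappa)^2.$$

The mean of $t$ is $\frac32q$. Therefore (2.3) yields

$$|B_nu|\le\tfrac32q+\|B_n-M_0\|\le Lb\Big(1+\tfrac12(1+4\varepsilon)(\alpha+C\kappa)^2\Big).$$

On the other hand, $\langle B_nu,u\rangle\ge b'|u|^2$, and $b(1-Cp\alpha^2)\le b'\le b$ by (2.20). As $\tau\le\alpha^3$,

$$|B_nu-b'u|^2\le|B_nu|^2-b'^2|u|^2\le b^2\beta^2.$$

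Now use $\|B_n^{-1}\|\le1/b'$, $b'\asymp b$ and

$$B_n^{-1}v=\frac u{b'}+B_n^{-1}(v-u)-\frac{B_n^{-1}(B_nu-b'u)}{b'}.$$

This gives

$$|B_n^{-1}v-e/b|\le\beta/b.\tag{2.23}$$

Let $M$ be the mean of $G'$ on $[z_n,y(p)]$. Then $f_n=\frac12p^2v+M(y(p)-z_n)$, so

$$z_{n+1}=y(p)+\frac{p^2}2B_n^{-1}v+B_n^{-1}(M-B_n)(y(p)-z_n).$$

Here $|y(p)-z_n|\le p(\alpha+C\kappa)$, and

$$\|M-B_n\|\le\frac L2\big(d_n+|y(p)-z_n|\big)\le\frac{p_{n-1}-p}2\big(1+C(\alpha+\kappa)\big).$$

Put $\tilde p=p-p^2/(2b)=pp_{n-1}/(2b)$. By (2.21) and (2.23),

$$|z_{n+1}-(1-\tilde p)e|\le\Big(\frac{p^2}{2b}+\frac{(p_{n-1}-p)p}{2b}\Big)\beta=\tilde p\beta.$$

Hence $|Y_{n+1}|\le\tilde p\beta$ and $\tilde p\le p_{n+1}(1+C\beta)$, which proves (2.22).

We now iterate (2.22). Put

$$\bar\alpha_n=\max(\tau^{1/3},\alpha_2,\dots,\alpha_n),\qquad\Lambda_n=\tau^{1/3}+N\sqrt\rho+(\rho/m_n)^{1-\vartheta}.$$

We have $\bar\alpha_3=\tau^{1/3}$. The sums over $n$ of $\varepsilon$ and of $p$ are bounded, and $\sum_{j=3}^n\kappa(p_j)\lesssim\Lambda_n$. So, as long as $\sum_{j=3}^n\bar\alpha_j\le1$, (2.22) gives $\bar\alpha_{n+1}\le C_1\Lambda_{n+1}$. Here $C_1\ge1$ is independent of $k_0$ and $c_*$. Moreover,

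$$\sum_{j=3}^{N-k_0}\Lambda_j\lesssim N\tau^{1/3}+N^2\sqrt\rho+0.7^{k_0/2}.$$

By (2.15) and (2.16), we can fix $k_0$ large and $c_*$ small so that this sum is at most $1/C_1$ for all small $\tau$. Induction then gives

$$\bar\alpha_n\le C_1\Lambda_n\quad(3\le n\le N-k_0).\tag{2.24}$$

*Step 5. The contradiction.* For $3\le n\le N-k_0$, (2.24) gives $d_n\le(p_{n-1}-p_n)(1+C\Lambda_n^2)$. By (2.20), it follows that

$$\gamma_n=Ld_n-(a_{n-1}-a_n)\lesssim m_n\Lambda_n^2.$$

For $3\le n<N-k_0$, (2.14) and (2.18) now give

$$\frac{\Theta_{n+1}}{m_{n+1}^2}\le\frac12\,\frac{\Theta_n}{m_n^2}+C\Lambda_{n+1}^2.$$

Since $\Lambda_n$ increases and $\Theta_3\le\tau$, we obtain $\Theta_n\lesssim m_n^2\Lambda_n^2$ for $3\le n\le N-k_0$.

Take $n=N-k$ with $k_0\le k\le N-3$. Then $(m_n/\rho)^2\le5^k$, and (2.19) gives

$$\theta_0<\frac{\Theta_N}{\rho^2}\le C\,5^k(\tau^{1/3}+N\sqrt\rho)^2+C(5^\vartheta\lambda)^k.$$

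Fix $k$ so that the last term is less than $\theta_0/2$. Then choose $\tau_0$ so small that $N\ge k+3$ and the other term is less than $\theta_0/2$. This is a contradiction. Hence $z_n\to z^\star$.

Finally, $B_n(z_{n+1}-z^\star)=(B_n-M_*)(z_n-z^\star)$, where $M_*$ is the mean of $G'$ on $[z_n,z^\star]$. With (2.3), this gives (2.7). Since $\rho_*>0$, the errors $e_n=|x_n-x^\star|$ eventually decrease and satisfy $e_{n+1}\le Ke_ne_{n-1}$ for some $K$. This gives the stated R-order. ∎

Over the complex field, the integral divided difference needs neither a margin nor a bound on $\ell$.

**Theorem 2.6.** *Let $\mathcal X$ be a complex Hilbert space and $\mathcal Y$ a complex Banach space. Let $F$ be complex Fréchet-differentiable, and let*

$$\delta F(x,y)=\int_0^1F'((1-t)x+ty)\,dt.\tag{2.25}$$

*If $(F,x_{-1},x_0)\in\mathcal C(\ell_0,\infty,\eta,c)$, then the iterates $x_n$ $(n\ge0)$ are well defined, remain in $\overline U(x_0,t^\star)$, and converge to the unique solution $x^\star$ in $\overline U(x_0,R)$. Moreover,*

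$$|x_{n+1}-x_n|\le t_{n+1}-t_n,\qquad|x_n-x^\star|\le t^\star-t_n\quad(n\ge0).\tag{2.26}$$

*Proof.* Lemma 2.2 applies to $E=I-G'$. All integrals below are over $t\in[0,1]$. For $n\ge1$ put

$$w_n=s_n/\Delta_n,\quad z_n(t)=z_{n-1}+ts_n,\quad r_n(t)=r_{n-1}+t\Delta_n,\quad q_n(t)=2(1-\pi_n)(1-t)+2\pi_nt.$$

Suppose that $|w_1|,\dots,|w_n|\le1$. Then $|z_n(t)|\le r_n(t)<1$, so $B_n=I-\int E(z_n(t))$ is invertible and $w_{n+1}$ is defined. Let $S_n,P_n,Q_n$ be the functions of Lemma 2.2 at $(z_n(t),r_n(t);w_{n+1})$. Then

$$\operatorname{Re}\langle B_nw_{n+1},w_{n+1}\rangle\ge\int(1-r_n(t))Q_n=b_n|w_{n+1}|^2+\int S_n.\tag{2.27}$$

We prove by induction that $|w_j|\le1$ for $j\le n+1$ and that

$$J_n:=\int\big[2(1-\pi_n)(1-t)+2\pi_nt|w_{n+1}|^2\big]P_n\le1.$$

Let $n=1$ and $u=|w_2|$. By (2.1) and (2.4), $|w_1|\le1$ and $|f_1|\le g_1^2/2=b_1\Delta_2$. So (2.27) gives $u^2+b_1^{-1}\int S_1\le u$, and $u\le1$. We have $q_1\le2$, and $2r/(1-r^2)\le1/b_1$ for $r\le r_1\le1/2$. Hence $J_1\le u^2+2(u-u^2)\le1$.

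Assume the assertion for $n$. By (2.25), $B_{n+1}s_{n+2}=(B_n-B_{n+1})s_{n+1}$. Also

$$|z_{n+1}(t)-z_n(t)|\le(1-t)\Delta_n+t\Delta_{n+1}|w_{n+1}|.$$

Lemma 2.1(a), Lemma 2.2(a) and (2.27) therefore give

$$\frac1{b_{n+1}}\int(1-r_{n+1}(t))Q_{n+1}\le\int\big[2(1-\pi_n)(1-t)+2\pi_nt|w_{n+1}|\big]\sqrt{P_nP_{n+1}}.$$

By the Cauchy–Schwarz inequality and $J_n\le1$,

$$\frac1{b_{n+1}}\int(1-r_{n+1}(t))Q_{n+1}\le\Big(\int q_nP_{n+1}\Big)^{1/2}.\tag{2.28}$$

*Case 1: $\pi_n\le4/9$.* Put $X=2\int(1-t)Q_{n+1}$ and $Y=2\int tQ_{n+1}$. By Lemma 2.2(b), $|w_{n+2}|^2\le X\le Y$. The left side of (2.28) equals $(\sigma_nX+\sigma_{n+1}Y)/(2b_{n+1})$. The right side is at most $\frac12(1+(1-\pi_n)X+\pi_nY)$.

Hence $(1-\gamma)X+\gamma Y\le1$, with $\gamma$ as in Lemma 2.1(c). So $X\le1$, $|w_{n+2}|\le1$ and $\pi_{n+1}(Y-1)\le1-X$. Consequently,

$$J_{n+1}\le X\big(1+\pi_{n+1}(Y-1)\big)\le X(2-X)\le1.$$

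*Case 2: $\pi_n>4/9$.* Then $n=1$ by Lemma 2.1(b). We may assume $u=|w_3|>0$. Put

$$S=\frac{S_2}{u^2},\qquad I_0=\frac1{b_2}\int S,\qquad I_j=\int q_j\frac{2r_2(t)}{1-r_2(t)^2}S\quad(j=1,2).$$

Now (2.28) reads $u(1+I_0)\le\sqrt{1+I_1}$. It suffices to prove $I_1+I_2\le2I_0$. Indeed, this gives $u^2(1+I_2)\le1$, and hence $u\le1$ and $J_2\le1$.

Write $y=1-t$ and $\Pi=\pi_1+\pi_2$, so that $r_2(t)=r_2(1-\pi_1y)$. By (2.1), $r_2(2-r_1)=h\le1$, which gives $2r_2b_2\le1-r_2^2$. Therefore

$$\frac{I_1+I_2}2\le\frac1{b_2}\int WS,\qquad W=(\Pi+2(1-\Pi)y)(1-\pi_1y).$$

If $\Pi\le1$, then $W\le\max\{1,(4+10y)/9\}(1-4y/9)\le1$, and we are done.

Otherwise $\Pi=1+\epsilon$, where $0<\epsilon\le1/4$ and $\pi_1\ge\frac12+\epsilon\ge3\epsilon$ by Lemma 2.1(b). Then $W$ increases with $t$, while $S/t^3$ is non-increasing by Lemmas 2.1(a) and 2.2(c). Chebyshev's inequality for the probability measure $4t^3dt$ gives

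$$\int WS\le\Big(\int4t^3W\Big)\int S=\Big(1+\frac{3\epsilon}5-\frac{\pi_1(3+\epsilon)}{15}\Big)\int S\le\int S.$$

This completes the induction.

Thus $d_n\le\Delta_n$ for all $n\ge1$, so $\{x_n\}$ converges and (2.26) holds. The limit is a solution because $|f_n|\le2d_{n+1}$ for $n\ge1$. Uniqueness follows from Lemma 2.4. ∎

**Remark 2.7.** (1) Suppose that (1.7) increases to a finite limit, and put

$$D_n=(1-\ell_0(c+\bar t_{n-1}+\bar t_n))(\bar t_{n+1}-\bar t_n)-\varphi(\bar t_n).$$

Then $D_0=0$ and $D_{n+1}-D_n=(\ell-\ell_0)(\bar t_{n+1}-\bar t_{n-1})(\bar t_{n+1}-\bar t_n)$. Also $\lim D_n\le-\min\varphi$. Hence

$$\eta+(\ell-\ell_0)(c+\eta)\eta\le\frac{(1-\ell_0c)^2}{4\ell_0}.\tag{2.29}$$

For $\ell=(1+\tau)\ell_0$, this gives $1-h\ge\tau h\,\ell_0(c+\eta)\ge\tau h^2/4$. The same identity forces a margin of order $\tau$ if $\ell$ is replaced by $\ell_0$ in a fixed number of initial steps, as in [2, Remark 2.8]. For small $\tau$, condition (2.6) is therefore strictly weaker than any criterion obtained from such a sequence.

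(2) Our theorems do not contain [2, Theorem 2.6]. They require a Hilbert space, and the ball in $(\mathcal A_4)$ can be larger than the one used there. We have not computed numerical values for $\tau_0$ and $c_*$.

## 3. Examples

In this section $g=(\sqrt5-1)/2$, so $1-g=g^2$ and $1+1/g=g^{-2}$.

**Example 3.1.** Take $F=\varphi$ on $\mathbb R$ or $\mathbb C$, with $x_{-1}=-c$, $x_0=0$ and the divided difference (2.25). Then (1.3)–(1.5) hold with $\ell=\ell_0$.

If $h\le1$, then $x_n=t_n$, so (2.26) holds with equality. If $h>1$, the iterates are real and $\varphi$ has no real zero, so they cannot converge to a solution. Thus the criterion and the error bounds of Theorem 2.6 are optimal.

Table 1 compares the admissible values of $\eta$ for the data $\ell_0=0.9$, $c=0.185$ of [2, Example 3.1].

| $\ell$ | Condition (1.6) | Upper limit (2.29) for sequence (1.7) | Theorem 2.6 |
|---|---|---|---|
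| 1 | 0.166 | 0.186 | 0.193 |
| 2 | 0.050 | 0.142 | 0.193 |
| 10 | none | 0.060 | 0.193 |
| 100 | none | 0.010 | 0.193 |

Table 1. Largest admissible $\eta$, rounded to three decimals.

**Example 3.2 (a margin is necessary).** For every small $\tau>0$ we construct a triplet in the Euclidean plane with $\ell=(1+\tau)\ell_0$ and

$$1-h\ge\exp(-C_*\tau^{-1}\log\tau^{-1}),\tag{3.1}$$

whose iterates leave $\overline U(x_0,R)$. Here $C_*$ is absolute. If $\mathcal D$ is this ball, the (**SM**) is not well defined.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\epsilon>0$ be small. Let $\Phi_n$ be the Fibonacci numbers with $\Phi_{-1}=\Phi_0=1$, and let $n_0$ be the first index with $\sigma:=1/\Phi_{n_0}\le\epsilon^2$. Put $\lambda=g+\epsilon$ and $\mu=g+2\epsilon$. Let $K$ be the least integer with $(\lambda/\mu)^K\le\epsilon^6$, and put $\nu=2\sigma\lambda^K$. Define

$$F(z)=z-\frac{1-\nu^2}2-\frac12\Big(\operatorname{Re}z^2+\frac i{1+\nu}\operatorname{Im}z^2\Big),\qquad x_{-1}=x_0=0.$$

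The choice $\delta F(x,y)=F'((x+y)/2)$ satisfies (1.3)–(1.5) with $\mathcal A=I$, $c=0$, $\ell=\ell_0=1/2$, $R=1$ and $h=1-\nu^2$. Its iterates are $x_n=1-\nu\coth(\Phi_n\operatorname{artanh}\nu)$. We keep them for $n\le n_0$.

Write $w_k=X_k+iY_k=1+\nu-x_{n_0+k}$. Then $w_0=\sigma(1+O(\epsilon^2))$ and $w_{-1}=\sigma g^{-1}(1+O(\epsilon^2))$. We prescribe the next iterates by

$$w_k=\sigma(\lambda^k+i\epsilon^2\mu^k)\quad(1\le k\le K).$$

To produce them, for $n=n_0+k$ and $0\le k<K$, redefine $\delta F(x_{n-1},x_n)$ as multiplication by

$$T_k=-F(x_n)/(w_k-w_{k+1}).$$

We must check (1.4) and (1.5) at these pairs. We have $-F(x_n)=w_k^2/2+O(\nu X_k)$ and $\nu\lesssim\epsilon^4|w_k|$, so

$$T_k=\frac{w_k^2}{2(w_k-w_{k+1})}+O(\epsilon^4X_k).$$

Both $T_k$ and $F'((x_{n-1}+x_n)/2)$ differ from multiplication by $w_k/(2g^2)$ by $O(\epsilon|w_k|)$. Their difference therefore has norm at most $C\epsilon|x_n-x_{n-1}|$. With $\epsilon=\tau/(2C)$, the triangle inequality gives (1.4) for $\ell=(1+\tau)/2$.

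For $w=X+iY$ and $s=(1-\lambda)X+i(1-\mu)Y$, direct expansion gives

$$\operatorname{Re}(w^2\bar s)-g^{-2}X|s|^2=(\epsilon+O(\epsilon^2))X|w|^2.$$

Since $X_{k-1}\le g^{-1}X_k(1+O(\epsilon^2))$, it follows that

$$\operatorname{Re}T_k\ge\tfrac12(X_{k-1}+X_k)+\epsilon X_k.$$

This includes $k=0$, where the relative error $O(\epsilon^2)$ in $w_0$ is absorbed. Also $|T_k|^2\lesssim\sigma X_k\le\epsilon^2X_k$, because $\mu^2<\lambda$. Hence

$$|1-T_k|\le1-\operatorname{Re}T_k+\tfrac12|T_k|^2\le1-\tfrac12(X_{k-1}+X_k)\le\tfrac12(|x_{n-1}|+|x_n|),$$

which is (1.5).

Finally, $\operatorname{Re}x_{n_0+K}=1+\nu/2>1$. The bound (3.1) follows from $K\lesssim\epsilon^{-1}\log\epsilon^{-1}$ and $\sigma\asymp\epsilon^2$.

**Example 3.3 (Theorem 2.6 fails over $\mathbb R$).** Cycles of period four are a known feature of the real Secant method; see [7]. We arrange for the iteration to enter one.

Put $\xi=\frac45+\frac{g^2}{30}$ and $F(0)=-\frac12$. Let $F'(x)=1-x$ for $x\le\frac23$, and $F'(x)=\frac13$ on $[\frac23,\frac45]\cup[\xi,\infty)$. On $[\frac45,\xi]$, choose $F'$ Lipschitz, with values in $[\frac13,\frac95]$, end values $\frac13$ and mean $(3+\sqrt5)/3<\frac95$.

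Then $|F'(x)-1|\le|x|$. With $x_{-1}=x_0=0$ and (2.25), the triplet lies in $\mathcal C(\frac12,\ell,\frac12,0)$ for some finite $\ell$. The iterates $x_1=\frac12$ and $x_2=\frac23$ are followed by the cycle

$$\frac45,\qquad\frac56,\qquad\frac45+\frac{g^2}{30},\qquad\frac45-\frac g{30},$$

on which $90F$ takes the values $-1,\ 1/g,\ 1,\ -1/g$.

## 4. Conclusions

In Hilbert spaces with $\ell=(1+\tau)\ell_0$ and small $\tau$, the margin between solvability and guaranteed convergence of the (**SM**) lies between $\exp(-C_*\tau^{-1}\log\tau^{-1})$ and $\exp(-c_*\tau^{-1/3})$. The majorizing sequence (1.7) needs a margin of order $\tau$. For complex Hilbert spaces and the integral divided difference, no margin is needed, whatever the value of $\ell$. Both results assume the hypotheses on $\overline U(x_0,R)$. The best exponent between $1/3$ and $1$, and the case of general Banach spaces, are not settled here.
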